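\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\tilde A}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{On mean square boundedness of planar state-dependent jump linear systems: A nowhere dense stability region of positive measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies discrete-time jump linear systems with additive Gaussian noise whose transition probabilities take one value inside a polyhedron and another outside it. When the two values agree and are positive, mean square boundedness is an open property, decided by linear matrix inequalities. We show that state dependence destroys both facts on a set of parameters of positive Lebesgue measure. Already with two states and two modes, there is an open set of systems in which the mean square bounded ones are nowhere dense and yet have positive measure. Here all matrix entries, transition probabilities and facets are free to vary. Consequently, every countable family of open or semialgebraic sufficient conditions misses a set of stable systems of positive measure. With three modes, two of them unactuated, we obtain plants whose stabilizing gains have positive measure and are nowhere dense, even if bounded control offsets are allowed. The results follow from an explicit classification of a family of planar systems with rare failures, valid apart from critical cases and a null set of matrices.
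\end{abstract}

\section{Introduction}

Faults, repairs and communication losses are often modelled by letting a random process choose among several linear systems, called modes. If that process is a Markov chain, one obtains a Markov jump linear system (MJLS), whose mean square theory is essentially complete \cite{costa}. For a positive transition matrix and non-degenerate additive noise, the second moment is bounded if and only if a set of coupled linear matrix inequalities (LMIs) is feasible. In particular, a stabilizing gain still stabilizes after it is rounded finely enough.

In many applications the jumps react to the state. For instance, a fault may go unnoticed while the state respects its constraints, and be repaired quickly once it violates them. Such models are called \emph{state-dependent jump linear systems} (SDJLSs); see \cite{sworder,yin,chit2}. Chitraganti, Aberkane, Aubrun, Valencia-Palomo and Dragan \cite{chit} studied the discrete-time model with Gaussian noise in which one transition matrix applies inside a polyhedron and another outside. Their input consists of a mode-dependent linear feedback and a bounded offset. The offset is computed by receding horizon control (RHC) to handle probabilistic constraints. The feedback gains bound the second moment, and are found from LMIs that are sufficient and do not involve the polyhedron. This leaves the basic design question open: which gains bound the second moment, and can a finer family of LMIs find them?

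Known obstructions do not rule out a practically complete answer. Stability is NP-hard for linear systems switched by a hyperplane \cite{bt}, and undecidable for piecewise affine systems \cite{bbkpt} and for some stochastic models \cite{hawkes}. These results use specially encoded instances, and leave room for a test that works for almost every system. Stability under arbitrary switching is not semialgebraic \cite{kozyakin}, but a hierarchy of LMIs certifies every asymptotically stable instance \cite{pj}. For threshold autoregressions, ergodicity has been derived from a deterministic skeleton or a Lyapunov exponent under suitable hypotheses \cite{chantong,clinepu,duffy}. One might therefore expect that, with non-degenerate noise and positive transition probabilities, almost every stable SDJLS is robustly stable and has a certificate.

In this article, we prove that this is false for the model of \cite{chit}, already in the plane. To our knowledge, a nowhere dense stability region of positive measure, inside an open set of parameters, has not been exhibited before for jump systems with additive noise. The picture resembles that of the real quadratic family, where regular parameters are dense \cite{gs,lyubich} and stochastic ones have positive measure \cite{jakobson}.

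The mechanism is as follows. A failure mode has a fast and a slow eigendirection, and the failure tends to persist along the slow one. Noise pushes the state off the slow direction, and this bounds the second moment. However, an earlier failure aligns the state closely with the fast direction. If the intervening modes carry the fast direction onto the slow one, the benefit of the noise is lost. Such resonances occur for a dense set of parameters. The main difficulty is to show that a set of positive measure survives the near-resonances of all mode sequences at once.

The device of carrying a fast direction onto a slow one is well known for matrix products; see \cite{bf} and \cite[Example 1.1]{bm}. The opposite estimate, that typical products suffer little cancellation, belongs to a question of Bochi and Fayad \cite{bf}; see also \cite[Conjecture 7.2]{bm}. The bounds in \cite{fk,ar} allow only a sublinear number of switches, whereas our modes switch at a positive rate. We therefore prove the estimate that we need, as an auxiliary lemma. Its starting point is the holomorphic dependence on a rotation angle used in \cite{herman,ab}. Our use of fractional negative moments is in the spirit of \cite{am}.

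To sum up, for planar SDJLSs with positive transition probabilities, we obtain:
\begin{itemize}
\item explicit thresholds between divergence, robust boundedness and fragile boundedness, for the class in Assumption 2 below, with rare failures and almost all matrices (Theorem \ref{thm:class});
\item an open set of systems whose stability region is nowhere dense and has positive measure, so that no hierarchy of semialgebraic tests is exact even almost everywhere (Theorem \ref{thm:region} and Corollary \ref{cor:tests});
\item three-mode plants that can be stabilized by linear feedback, although every stabilizing gain is a limit of gains that no bounded offset can repair (Theorem \ref{thm:gains}).
\end{itemize}

Section \ref{sec:setup} describes the model. Sections \ref{sec:pre} and \ref{sec:div} give conditions for boundedness and for divergence. The theorems are derived in section \ref{sec:main}. An example is worked out in section \ref{sec:example}, and section \ref{sec:concl} concludes. The longer proofs are collected in the Appendix.

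\textit{Notation:} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\rho(A)$ is the spectral radius of $A$. Inequalities between vectors are element-wise. The rotation of the plane by the angle $t$ is $O_t$. A \emph{focus} is a real $2\times2$ matrix with non-real eigenvalues, that is, a matrix $\rho\, TO_\varphi T^{-1}$ with $\rho>0$ and $\varphi\in(0,\pi)$. The words ``null'', ``almost every'' and ``positive measure'' refer to Lebesgue measure.

\section{Problem setup}\label{sec:setup}

We work with the planar SDJLS
\begin{equation}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k+w_k,\qquad k\ge0,\label{eq:plant}
\end{equation}
where $x_k\in\R^2$, $u_k\in\R^m$ and $\theta_k\in\{1,\dots,N\}$, with $N\ge2$. The initial pair $(x_0,\theta_0)$ is deterministic, and $\mathcal F_k$ is generated by $(x_t,\theta_t)$, $t\le k$. For $G\in\R^{r\times2}$ and $H\in\R^r$, put
\[
\mathcal C_1=\{x: Gx\le H\},\qquad \mathcal C_2=\R^2\setminus\mathcal C_1 .
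\]

\noindent\textbf{Assumption 1.} Given $\mathcal F_k$, the variables $w_k$ and $\theta_{k+1}$ are independent, $w_k\sim\mathcal N(0,\mathbb I_2)$, and
\[
\Pr\{\theta_{k+1}=j\mid\mathcal F_k\}=\pi_{\theta_kj}(x_k),\qquad
\pi_{ij}(x)=\begin{cases}\lambda_{ij},&x\in\mathcal C_1,\\ \mu_{ij},&x\in\mathcal C_2,\end{cases}
\]
where $\lambda$ and $\mu$ are stochastic matrices with positive entries.

\medskip
This assumption is in force throughout.

\subsection{Control policies}

As in \cite{chit}, the input is $u_k=K_{\theta_k}x_k+\nu_k$, where the offset $\nu_k$ is a Borel function of $(x_t,\theta_t)_{t\le k}$. The closed loop is
\begin{equation}
x_{k+1}=\tA_{\theta_k}x_k+v_k+w_k,\qquad \tA_i=A_i+B_iK_i,\quad v_k=B_{\theta_k}\nu_k.\label{eq:loop}
\end{equation}
An offset law is \emph{$U$-bounded} if $\|v_k\|\le U$ for all $k$ and all histories. It is \emph{bounded} if it is $U$-bounded for some $U$. Any RHC law with offsets in a compact set is bounded, whatever its horizon, cost and constraints.

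The closed loop is \emph{mean square bounded} if $\sup_k\E\|x_k\|^2<\infty$ for every initial pair. Our positive results give the stronger estimate
\begin{equation}
\E\|x_k\|^2\le c_1\|x_0\|^4q^k+c_2\qquad\text{for all }k,\ x_0,\ \theta_0,\label{eq:est}
\end{equation}
for some $c_1,c_2<\infty$ and $q\in(0,1)$. The closed loop is \emph{divergent} if $\liminf_k k^{-1}\log\E\|x_k\|^2>0$ for every initial pair. It is \emph{strongly divergent} if it is divergent under every bounded offset law.

\subsection{Systems with rare failures}

\noindent\textbf{Assumption 2.}
\begin{itemize}
\item[(a)] $\tA_1$ has eigenvalues $\alpha>\beta>0$, with eigenvectors $e_\alpha$ and $e_\beta$, such that $Ge_\beta<0$ and $Ge_\alpha$ has both a positive and a negative entry.
\item[(b)] $\tA_2,\dots,\tA_N$ are foci, and $\bar\rho:=\max_{i\ge2}\rho(\tA_i)<1$.
\end{itemize}

Thus the slow direction $e_\beta$ points into $\mathcal C_1$, while the fast directions $\pm e_\alpha$ lead out of it. Three numbers govern the results:
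\begin{equation}
a=\mu_{11}\alpha^2,\qquad b=\lambda_{11}\beta^2,\qquad \gamma=\beta/\alpha .\label{eq:abg}
\end{equation}
We regard mode $N$ as nominal and the other modes as failures. The largest probability of entering a failure is
\[
\varepsilon=\max\big\{\lambda_{ij},\mu_{ij}:\ j\ne i,\ j\ne N\big\}.
\]
For $N=2$ this is $\max\{\lambda_{21},\mu_{21}\}$.

The parameter of the closed loop is $\Sigma=(\tA_1,\dots,\tA_N,G,H,\lambda,\mu)$. For fixed $N$ and $r$ it is a point of a Euclidean space, with the first $N-1$ columns of $\lambda$ and $\mu$ as coordinates for those matrices. Assumptions 1 and 2 define an open set in this space. We also write $\Sigma_0=(\tA_1,\dots,\tA_N,G,H,\lambda_{11},\mu_{11})$.

\section{Pre-stabilization results}\label{sec:pre}

We first quantify cancellation in matrix products. For a mode sequence $\omega=(i_1,\dots,i_n)$, let $\Phi_\omega=\tA_{i_n}\cdots\tA_{i_1}$, and let $\#\omega$ be its number of maximal constant runs. For $\delta>0$, let $C_\delta\in[1,\infty]$ be the least $C\ge1$ such that
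\begin{equation}
\|\Phi_\omega\|\ge C^{-\#\omega}e^{-\delta n}\prod_{t=1}^n\rho(\tA_{i_t})\qquad\text{for all }n\text{ and }\omega.\label{eq:growth}
\end{equation}
On tuples of invertible matrices, $C_\delta$ is a countable supremum of continuous functions, so it is Borel.

\begin{lem}\label{lem:growth}
There is a null set $\mathcal Z$ such that every $N$-tuple of $2\times2$ matrices with positive determinants that lies outside $\mathcal Z$ has $C_\delta<\infty$ for all $\delta>0$.
\end{lem}
\begin{proof}
See Appendix \ref{app:growth}.
\end{proof}

For $U\ge0$ and $s\in(0,1)$, put $\kappa(s)=\exp\big(sU^2/(2(1-s))\big)$. We use the two conditions
\begin{align}
\kappa(s)\max\{a\gamma^{-s},\ b\gamma^s,\ \bar\rho^{\,2}\}&<1,\label{eq:R}\\
\kappa(s)\max\{a,\ b\gamma^s,\ \bar\rho^{\,2}\}&<1.\label{eq:T}
\end{align}

\begin{prop}\label{prop:pre}
Let $\Sigma_0$ satisfy Assumption 2, and let $U\ge0$ and $s\in(0,1)$.
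\begin{itemize}
\item[(a)] If \eqref{eq:R} holds, there are a neighbourhood $\mathcal O$ of $\Sigma_0$ and a number $c>0$ such that every system with data in $\mathcal O$ and $\varepsilon\le c$ satisfies \eqref{eq:est} under every $U$-bounded offset law.
\item[(b)] If \eqref{eq:T} holds, there are a neighbourhood $\mathcal O$ of $\Sigma_0$ and numbers $c,\delta>0$ such that the same is true of every system with data in $\mathcal O$ and $\varepsilon\le c/C_\delta^2$. Here $C_\delta$ is evaluated at the matrices of that system.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:pre}.
\end{proof}

\begin{rem}\label{rem:noise}
The proposition allows $b>1$, and then it is the noise that stabilizes. Indeed, take $\theta_0=1$ and $x_0$ a large positive multiple of $e_\beta$. Without noise and offset, $\E\|x_k\|^2\ge b^k\|x_0\|^2$. With noise, letting $\|x_0\|\to\infty$ at fixed $k$ shows that $\|x_0\|^4$ in \eqref{eq:est} cannot be replaced by $\|x_0\|^2$. The LMIs of \cite[Proposition 1]{chit} imply $\lambda_{11}\alpha^2<1$, so they are infeasible whenever $b>1$.
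\end{rem}

\section{Divergence results}\label{sec:div}

Far from the origin, the transition probabilities near a direction $z$ are bounded below by
\[
\underline\pi_{ij}(z)=\begin{cases}\lambda_{ij},&\text{if }Gz<0,\\ \mu_{ij},&\text{if }Gz\text{ has a positive entry},\\ \min\{\lambda_{ij},\mu_{ij}\},&\text{otherwise.}\end{cases}
\]
Consider modes $i_0,\dots,i_{\ell-1}$, and put $i_\ell=i_0$. Suppose that $\tA_{i_{\ell-1}}\cdots\tA_{i_0}$ has real eigenvalues $\Lambda>|\Lambda'|$. Let $z_0$ be an eigenvector for $\Lambda$, and put $z_{t+1}=\tA_{i_t}z_t$. We call these data an \emph{unstable cycle} if
\begin{equation}
\Lambda^2\prod_{t=0}^{\ell-1}\underline\pi_{i_ti_{t+1}}(z_t)>1.\label{eq:cycle}
\end{equation}

\begin{lem}\label{lem:cycle}
The set of parameters $\Sigma$ that have an unstable cycle is open. Such a system is divergent under every offset law for which $\|v_k\|$ is uniformly bounded at the times when $\theta_k\in\{i_0,\dots,i_{\ell-1}\}$. In particular, it is strongly divergent.
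\end{lem}
\begin{proof}
See Appendix \ref{app:cycle}. Assumption 2 is not needed.
\end{proof}

\begin{prop}\label{prop:div}
Let Assumption 2(a) hold.
\begin{itemize}
\item[(a)] If $a>1$ or $b\gamma>1$, the system with zero offset is divergent.
\item[(b)] Suppose that $ab>1$, that $\tA_2$ is a focus, and that some product $M$ of the matrices $\tA_i$ maps $e_\alpha$ to a non-zero multiple of $e_\beta$. Then there is an unstable cycle that uses only modes $1$, $2$ and the modes in $M$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:div}.
\end{proof}

\section{The stability region and the stabilizing gains}\label{sec:main}

The two propositions give the following classification.

\begin{thm}\label{thm:class}
Consider the planar system \eqref{eq:loop} with zero offset, under Assumptions 1 and 2.
\begin{itemize}
\item[(i)] If $a>1$ or $b\gamma>1$, the system is divergent.
\item[(ii)] If $a<1$, $b\gamma<1$ and $ab<1$, then \eqref{eq:est} holds for all sufficiently small $\varepsilon$. It continues to hold after sufficiently small changes of $\Sigma$.
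\item[(iii)] If $a<1$, $b\gamma<1$, $ab>1$ and $(\tA_1,\dots,\tA_N)\notin\mathcal Z$, then \eqref{eq:est} holds for all sufficiently small $\varepsilon$.
\item[(iv)] If $ab>1$, then for every value of $\varepsilon$, an arbitrarily small change of $\tA_2$ creates an unstable cycle and makes the system strongly divergent.
\end{itemize}
In (ii) and (iii), the bound on $\varepsilon$ depends only on $\Sigma_0$.
\end{thm}
\begin{proof}
Part (i) is Proposition \ref{prop:div}(a).

For (ii) and (iii), take $U=0$, so that $\kappa=1$. As $s$ ranges over $(0,1)$, $\gamma^s$ ranges over $(\gamma,1)$. In (ii) we have $\max\{a,\gamma\}<\min\{1,1/b\}$, and any $\gamma^s$ strictly between these numbers gives \eqref{eq:R}. In (iii), condition \eqref{eq:T} holds for $s$ close to $1$. Now apply Proposition \ref{prop:pre} and Lemma \ref{lem:growth}.

For (iv), write $\tA_2=\rho\, TO_\varphi T^{-1}$, and let $\varphi_0$ be the angle from $T^{-1}e_\alpha$ to $T^{-1}e_\beta$. Then $\tA_2^{\,l}e_\alpha$ is parallel to $e_\beta$ whenever $l\varphi\in\varphi_0+\pi\mathbb Z$. The angles $\varphi$ that satisfy this for some $l\ge1$ are dense. Apply Proposition \ref{prop:div}(b) and Lemma \ref{lem:cycle}.
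\end{proof}

For an MJLS we have $b<a$, so case (iii) cannot occur. For an SDJLS it can, and this leads to the main result.

\begin{thm}\label{thm:region}
Fix $N\ge2$, $r\ge2$ and $U\ge0$. Let $\mathcal D_U$ be the set of planar parameters $\Sigma$ that satisfy Assumptions 1 and 2, the inequality $ab>1$, and \eqref{eq:T} for some $s\in(0,1)$. Then $\mathcal D_U$ is non-empty and open, and it contains
\begin{itemize}
\item[(a)] an open dense subset on which the system is strongly divergent;
\item[(b)] a set of positive measure on which \eqref{eq:est} holds under every $U$-bounded offset law.
\end{itemize}
In particular, the mean square bounded systems are nowhere dense in $\mathcal D_U$, although they include a set of positive measure.
\end{thm}
\begin{proof}
All the defining conditions are open. To find a point of $\mathcal D_U$, take $\tA_1=\mathrm{diag}\{\alpha,\beta\}$, and let $G$ have the rows $(1,-1)$ and $(-1,-1)$, repeated if $r>2$. Put $s=1/2$ and $\kappa=\kappa(1/2)$, and choose
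\[
\bar\rho^{\,2}=\frac1{2\kappa},\qquad \lambda_{11}=\frac12,\qquad \beta^2=8\kappa,\qquad \mu_{11}=\frac1{2\kappa\alpha^2}.
\]
Then $ab=2$, and \eqref{eq:T} holds for large $\alpha$.

Part (a) follows from Theorem \ref{thm:class}(iv) and Lemma \ref{lem:cycle}.

For (b), take $\mathcal O$, $c$ and $\delta$ from Proposition \ref{prop:pre}(b) at any point of $\mathcal D_U$. Shrink $\mathcal O$ so that the defining inequalities hold on it and $\lambda_{11},\mu_{11}$ stay away from $1$. By Lemma \ref{lem:growth}, there is a finite $C$ such that $\mathcal O\cap\{C_\delta\le C\}$ has positive measure. Let the entries $\lambda_{ii},\mu_{ii}$ with $1<i<N$ range over $(1/4,1/2)$. Let the entries with $j\notin\{i,N\}$ range over $(0,\varepsilon_0)$, where $\varepsilon_0\le c/C^2$ is so small that the last columns of $\lambda$ and $\mu$ are positive. The resulting product set has positive measure, and \eqref{eq:est} holds on it.
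\end{proof}

\subsection{Consequences for stability tests}

By a \emph{sufficient test} we mean a set of parameters $\Sigma$, each of which is mean square bounded under at least one bounded offset law.

\begin{cor}\label{cor:tests}
If a sufficient test is a countable union of sets, each open or semialgebraic, then it meets $\mathcal D_U$ in a null set. It therefore fails to certify almost all of the stable systems in Theorem \ref{thm:region}(b).
\end{cor}
\begin{proof}
Let $\mathcal T$ be one of the sets. By Theorem \ref{thm:region}(a), its interior does not meet $\mathcal D_U$. The set $\mathcal T\setminus\operatorname{int}\mathcal T$ is empty, or is semialgebraic with empty interior and hence null \cite{bcr}.
\end{proof}

\begin{rem}
By the Tarski--Seidenberg theorem \cite{bcr}, the solvability of finitely many polynomial matrix inequalities in $\Sigma$ and finitely many unknowns is a semialgebraic condition on $\Sigma$. The corollary thus covers every hierarchy of linear, bilinear or sum-of-squares conditions of this form, whether strict or not, and whether or not it uses the polyhedron. It also covers every sound algorithm that certifies stability from finite-precision approximations of the data, since such an algorithm accepts an open set.
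\end{rem}

\subsection{Consequences for synthesis}

One might hope to avoid the fragile region by a better choice of gain. With a second failure mode this can be impossible.

\begin{thm}\label{thm:gains}
Let $N=3$, $m=1$ and $B_1=B_2=0$ in \eqref{eq:plant}. Fix $G$, $H$, $\lambda_{11}$, $\mu_{11}$ and $U\ge0$. Consider the open set of plants $(A_1,A_2,A_3,B_3)$ such that $A_1$ satisfies Assumption 2(a), $A_2$ is a focus, $ab>1$, and \eqref{eq:T} holds for some $s$ with $\bar\rho=\rho(A_2)$. Almost every such plant has the following properties.
\begin{itemize}
\item[(a)] For all sufficiently small $\varepsilon$, a set of gains $K_3\in\R^{1\times2}$ of positive measure gives \eqref{eq:est} under every $U$-bounded offset law.
\item[(b)] For all positive values of the remaining transition probabilities, the gains in an open dense subset of the whole space $\R^{1\times2}$ give a strongly divergent closed loop.
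\item[(c)] For all such values, an arbitrarily small change of $A_2$ gives a plant that is divergent under every causal state feedback, linear or not.
\end{itemize}
\end{thm}
\begin{proof}
For almost every plant, $(A_3,B_3)$ is controllable, the vectors $A_3e_\alpha$ and $B_3$ are linearly independent, and the rotation angle of $A_2$ is an irrational multiple of $\pi$. Moreover, the map
\[
(A_1,A_2,A_3,B_3,K_3)\mapsto(A_1,A_2,A_3+B_3K_3,B_3,K_3)
\]
preserves Lebesgue measure. By Fubini's theorem, almost every plant therefore has $(A_1,A_2,\tA_3)\notin\mathcal Z$ for almost every $K_3$. Fix a plant with these four properties.

(a) By pole placement, some gain makes $\tA_3$ a focus with $\rho(\tA_3)<\rho(A_2)$. Apply Proposition \ref{prop:pre}(b) at this gain. Almost every nearby gain has $C_\delta<\infty$, so $C_\delta\le C$ on a set of nearby gains of positive measure, for some finite $C$. These gains give \eqref{eq:est} whenever $\varepsilon\le c/C^2$.

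(b) The vector $\tA_3e_\alpha=A_3e_\alpha+(K_3e_\alpha)B_3$ never vanishes, and its angle is a continuous, strictly monotone function of the scalar $K_3e_\alpha$. The lines spanned by $A_2^{-l}e_\beta$, $l\ge1$, are dense among the lines through the origin. So for a dense set of gains, some $A_2^l\tA_3$ maps $e_\alpha$ to a non-zero multiple of $e_\beta$. Proposition \ref{prop:div}(b) and Lemma \ref{lem:cycle} apply, because they impose no condition on $\tA_3$.

(c) Change the angle of $A_2$ as in the proof of Theorem \ref{thm:class}(iv). This gives an unstable cycle in modes $1$ and $2$. In those modes $v_k=0$ for every input, so Lemma \ref{lem:cycle} applies to every feedback law.
\end{proof}

\section{Illustrative Example}\label{sec:example}

Take $N=2$, zero offset, $\lambda_{11}=0.8$, and
\[
\tA_1=\begin{bmatrix}4&0\\0&1.5\end{bmatrix},\qquad \tA_2=\tfrac12O_\varphi,\quad \varphi\in(0,\pi),\qquad
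G=\begin{bmatrix}1&-1\\-1&-1\end{bmatrix},\qquad H=\begin{bmatrix}1\\1\end{bmatrix}.
\]
The desirable set is the wedge $|x(1)|\le x(2)+1$. Inside it, a failure is repaired with probability $0.2$ per step. Outside it, the repair probability is $1-\mu_{11}$. We have $a=16\mu_{11}$, $b=1.8$ and $b\gamma=0.675$. By Remark \ref{rem:noise}, the LMIs of \cite{chit} are infeasible for every $\mu_{11}$. For matrix pairs close to $(\tA_1,\tA_2)$, Theorem \ref{thm:class} gives the following.

\begin{center}
\begin{tabular}{ll}
\hline
Range of $\mu_{11}$ & Second moment\\
\hline
$0<\mu_{11}<5/144$ & bounded for small $\varepsilon$, robustly\\
$5/144<\mu_{11}<1/16$ & for almost every pair, bounded for small $\varepsilon$;\\
 & for every $\varepsilon$, divergent on an open dense set of pairs\\
$1/16<\mu_{11}<1$ & divergent for every $\varepsilon$\\
\hline
\end{tabular}
\end{center}

For instance, $\mu_{11}=0.05$ gives $a=0.8$ and $ab=1.44$. Every angle $\varphi=(2j+1)\pi/(2l)$ in $(0,\pi)$ then gives a strongly divergent system, however rare the failures are. On the other hand, draw the eight matrix entries uniformly from a small fixed ball around this example. By Lemma \ref{lem:growth} and Proposition \ref{prop:pre}(b), the probability of drawing a system that satisfies \eqref{eq:est} tends to one as $\varepsilon\to0$. The same $\tA_1$, $\tA_2$ and polyhedron, with an actuated third mode added, show that the set of plants in Theorem \ref{thm:gains} can be non-empty.

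\section{Conclusions}\label{sec:concl}

For planar SDJLSs with Gaussian noise, mean square boundedness can hold on a set of positive measure and fail on an open dense set around it. The same is true of the gains of suitable three-mode plants. Hence some conservatism in LMI conditions such as those of \cite{chit} is unavoidable, even for typical data. Bounded RHC offsets do not remove the fragility.

Our analysis has limits. It is planar, and it does not treat the critical cases $a=1$, $b\gamma=1$ and $ab=1$ in full. The admissible failure probability in Theorem \ref{thm:class}(iii) depends on $C_\delta$, for which we give no effective bound. Finally, divergence here refers to the second moment, and we make no claim that sample paths diverge.

\appendix

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}

Fix matrices $A_1,\dots,A_N$ with positive determinants, and fix $\delta>0$. We show that the tuple $(A_1O_t,\dots,A_NO_t)$ has $C_{52\delta}<\infty$ for almost every $t\in[0,\pi)$. Multiplication by $O_t$ preserves Lebesgue measure on tuples. So the lemma then follows from Fubini's theorem, applied to a sequence $\delta\downarrow0$.

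A \emph{block} is a pair $\bb=(i,n)$ with $n\ge1$, and stands for $(A_iO_t)^n$. A \emph{string} $\bu$ is a finite sequence of blocks, and a \emph{substring} consists of consecutive blocks. Let $\#\bu$ be the number of blocks and $|\bu|$ the sum of their exponents. Let $M_\bu(t)$ be their product, with later blocks on the left. Below, $C$ denotes finite constants that may depend on $t$, $\delta$ and the matrices, but not on the string.

\medskip
\noindent\textit{Step 1: winding measures.}
Identify $\R^2$ with $\mathbb C$, and write a real matrix as $M\xi=f(M)\xi+g(M)\bar\xi$. Then $\det M=|f|^2-|g|^2$ and $\|M\|=|f|+|g|$. For positive determinants we get $|g|<|f|$ and
\begin{equation}
|f(M)|\le\|M\|\le2|f(M)|,\qquad
\left|\frac{f(MM')}{f(M)f(M')}-1\right|=\left|\frac{g(M)g(M')}{f(M)f(M')}\right|<1.\label{eq:fg}
\end{equation}
Put $z=e^{-2\ii t}$, and write
\[
f_\bu(t):=f(M_\bu(t))=e^{\ii|\bu|t}P_\bu(z),\qquad \overline{g(M_\bu(t))}=e^{\ii|\bu|t}T_\bu(z).
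\]
The empty product has $(P,T)=(1,0)$. Left multiplication by $AO_t$ replaces $(P,T)$ by
\[
P^+=f(A)P+g(A)zT,\qquad T^+=\overline{g(A)}P+\overline{f(A)}zT,
\]
and $|P^+|^2-|T^+|^2=\det A\,(|P|^2-|z|^2|T|^2)$. By induction, for non-empty $\bu$, the polynomial $P_\bu$ has degree less than $|\bu|$ and has no zero in $|z|\le1$. Also $P_{\bu\bv}(0)=P_\bu(0)P_\bv(0)$.

Let $\phi_\bu$ be a continuous argument of $f_\bu$, and let $z_l$ be the zeros of $P_\bu$. Then
\[
\phi_\bu'(t)=|\bu|-\deg P_\bu+\sum_l\frac{|z_l|^2-1}{|z-z_l|^2}\ge0 .
\]
So $\sigma_\bu=\phi'_\bu\,dt$ is a non-negative $\pi$-periodic measure, of mass $\pi|\bu|$ per period. By \eqref{eq:fg} and continuity, $\phi_{\bu\bv}-\phi_\bu-\phi_\bv$ stays in an interval of length $\pi$. Thus, for every bounded interval $I$,
\begin{equation}
\sigma_{\bu\bv}(I)\le\sigma_\bu(I)+\sigma_\bv(I)+\pi.\label{eq:add}
\end{equation}

\medskip
\noindent\textit{Step 2: a formula for the cancellation.}
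For a non-empty string $\bw$, define
\[
\mathcal L(\bw)=\sum_{\bb\in\bw}\log|f_\bb(t)|-\log|f_\bw(t)|,
\]
where the sum runs over its blocks. The function $F=\log\big(P_\bw/\prod_{\bb\in\bw}P_\bb\big)$ has a branch that is holomorphic near the closed unit disc, with $F(0)=0$. We have $\mathcal L(\bw)=-\operatorname{Re}F(e^{-2\ii t})$. The conjugate function formula gives
\begin{equation}
\mathcal L(\bw)=\frac1\pi\int_0^{\pi/2}\Delta(y)\cot y\,dy,\qquad
\Delta(y)=\sigma_\bw(J_y)-\sum_{\bb\in\bw}\sigma_\bb(J_y),\label{eq:hilbert}
\end{equation}
where $J_y=[t-y,t+y]$. To check it, note that $\Delta(y)$ is the increment of $\operatorname{Im}F(e^{-2\ii\,\cdot})$ over $J_y$. For a monomial $F=cz^l$ with $l\ge1$, this increment is $-2\sin(2ly)\operatorname{Re}F$, and $\int_0^{\pi/2}\sin(2ly)\cot y\,dy=\pi/2$. Now sum the Taylor series of $F$.

\medskip
\noindent\textit{Step 3: reduction to counting.}
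Put $Q_j=2^{2^j}$ for $j\ge0$, so that $Q_{j+1}=Q_j^2$. The \emph{cells of level $j$} are the intervals $[l\pi/Q_j,(l+1)\pi/Q_j)$, $l\in\mathbb Z$. Let $I_j(t)$ be the union of the cell containing $t$ and its two neighbours. Call $\bu$ \emph{$j$-heavy} if $\sigma_\bu(I_j(t))\ge1$. Let $h_j(\bw)$ be the largest number of disjoint $j$-heavy substrings of $\bw$. We claim that
\begin{equation}
\Delta(y)\le9h_j(\bw)+\min\{1,\sigma_\bw(J_y)\}\qquad\text{for }y\le\pi/Q_j.\label{eq:greedy}
\end{equation}

Repeatedly remove from $\bw$ its shortest prefix $\bu$ with $\sigma_\bu(J_y)\ge1$. This gives
\[
\bw=\bv_1\bb_1\cdots\bv_h\bb_h\bv_{h+1},
\]
where the $\bb_l$ are blocks and $\sigma_{\bv_l}(J_y)<1$ for all $l$. Each $\bv_l\bb_l$ is $j$-heavy, because $J_y\subset I_j(t)$. So $h\le h_j(\bw)$. If $h=0$, then $\Delta(y)\le\sigma_\bw(J_y)<1$. If $h\ge1$, then \eqref{eq:add} gives $\Delta(y)\le h+1+2\pi h\le9h$. This proves \eqref{eq:greedy}.

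Split the integral in \eqref{eq:hilbert} at the points $\pi/Q_j$, and use $0\le\cot y\le1/y$. We obtain
\begin{equation}
\mathcal L(\bw)\le3\sum_{j\ge0}h_j(\bw)\log Q_j+\int_0^{\pi/2}\min\{1,\sigma_\bw(J_y)\}\frac{dy}y.\label{eq:loss}
\end{equation}

Give the block $(i,n)$ the weight $c_\delta e^{-\delta n}$, where $c_\delta$ makes the weights sum to one. Let $W_0(\bw)$ be the product of the weights of the blocks of $\bw$. Then
\begin{equation}
\log(1/W_0(\bw))\le\delta|\bw|+C\,\#\bw .\label{eq:weight}
\end{equation}
The measure $\sum_\bw2^{-\#\bw}W_0(\bw)\sigma_\bw$ has finite mass per period. By Lebesgue's differentiation theorem, for almost every $t$ it gives $J_y$ mass at most $Cy$ for all $y\le\pi/2$. Hence $\sigma_\bw(J_y)\le C2^{\#\bw}y/W_0(\bw)$ for all $\bw$. For $B\ge1$ we have $\int_0^{\pi/2}\min\{1,By\}\,dy/y=1+\log(\pi B/2)$. So the integral in \eqref{eq:loss} is at most $\delta|\bw|+C\,\#\bw$.

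Call $\bu$ \emph{$j$-marked} if it is $j$-heavy and $|\bu|\le Q_j^{1/8}$. Let $h_j^\circ(\bw)$ be the largest number of disjoint $j$-marked substrings. Then $h_0(\bw)\le\#\bw$ and
\[
h_j(\bw)\le h_j^\circ(\bw)+\min\{\#\bw,\ Q_j^{-1/8}|\bw|\}.
\]
The series $\sum_jQ_j^{-1/8}\log Q_j$ converges. Use the second term of the minimum on a tail whose sum is at most $\delta$, and the first term for the finitely many other $j$. For almost every $t$, this gives
\begin{equation}
\mathcal L(\bw)\le3\sum_{j\ge1}h^\circ_j(\bw)\log Q_j+4\delta|\bw|+C\,\#\bw\qquad\text{for all }\bw.\label{eq:loss2}
\end{equation}

\medskip
\noindent\textit{Step 4: all scales together.}
Put $\Gamma_0=1$, and for $j\ge1$ define
\begin{gather*}
W_j(\bw)=Q_j^{h_j^\circ(\bw)/16}\,W_{j-1}(\bw),\\
\eta_j=Q_j^{3/16}\sum_{\bu\ j\text{-marked}}W_{j-1}(\bu)\,\Gamma_{j-1}^{-\#\bu},\qquad \Gamma_j=(1+\eta_j)\Gamma_{j-1}.
\end{gather*}
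As functions of $t$, these quantities are constant on the cells of level $j$. We claim that
\begin{equation}
\sum_{\#\bw=n}W_j(\bw)\le\Gamma_j^n\qquad\text{for all }n\ge0.\label{eq:part}
\end{equation}
This holds for $j=0$. Assume it for $j-1$. A cut destroys at most one member of a disjoint family of substrings, so $h_l^\circ(\bu\bv)\le h_l^\circ(\bu)+h_l^\circ(\bv)+1$. Since $Q_1\cdots Q_{j-1}\le Q_j$, it follows that
\[
W_{j-1}(\bu\bv)\le Q_j^{1/16}W_{j-1}(\bu)W_{j-1}(\bv).
\]
Write $\bw=\bv_0\bu_1\bv_1\cdots\bu_h\bv_h$, with $h=h_j^\circ(\bw)$ and each $\bu_l$ $j$-marked. There are at most $2h$ cuts, so
\[
W_j(\bw)\le Q_j^{3h/16}\prod_{l=1}^hW_{j-1}(\bu_l)\prod_{l=0}^hW_{j-1}(\bv_l).
\]
When $\#\bw=n$, there are at most $\binom nh$ choices for the starting positions of the $\bu_l$. These positions and the $\bu_l$ determine the numbers $\#\bv_l$. By the induction hypothesis, the sum of the last product over the $\bv_l$ is at most $\Gamma_{j-1}^{\,n-\sum_l\#\bu_l}$. Summing next over the $\bu_l$ and over $h$ gives at most $\Gamma_{j-1}^n\sum_h\binom nh\eta_j^h=\Gamma_j^n$. This proves \eqref{eq:part}.

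Now average $\eta_j$ over one cell of level $j-1$. On that cell $W_{j-1}$ and $\Gamma_{j-1}$ are constant, and it contains $Q_j^{1/2}$ cells of level $j$. The sum of $\sigma_\bu(I_j)$ over all cells of level $j$ in $[0,\pi)$ is $3\pi|\bu|$. So a given string is $j$-marked on at most $3\pi Q_j^{1/8}$ of these cells. A marked string has $1\le\#\bu\le Q_j^{1/8}$. By \eqref{eq:part}, the average of $\eta_j$ is therefore at most
\[
Q_j^{3/16}\cdot\frac{3\pi Q_j^{1/8}}{Q_j^{1/2}}\cdot Q_j^{1/8}=3\pi Q_j^{-1/16}.
\]
These bounds are summable. Hence $\sum_j\eta_j<\infty$, and $\Gamma_\infty=\lim_j\Gamma_j$ is finite, for almost every $t$.

\medskip
\noindent\textit{Step 5: conclusion.}
By \eqref{eq:part}, $W_j(\bw)\le\Gamma_\infty^{\#\bw}$ for every $j$. Take logarithms, let $j\to\infty$, and use \eqref{eq:weight}:
\[
\sum_{j\ge1}h_j^\circ(\bw)\log Q_j\le16\delta|\bw|+C\,\#\bw .
\]
With \eqref{eq:loss2} this gives $\mathcal L(\bw)\le52\delta|\bw|+C\,\#\bw$. By \eqref{eq:fg}, we have $\|M_\bw\|\ge|f_\bw|$ and $|f_{(i,n)}|\ge\rho(A_iO_t)^n/2$. Taking for $\bw$ the string of runs of a mode sequence, we obtain \eqref{eq:growth} with $52\delta$ in place of $\delta$.\hfill$\square$

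\section{Proof of Proposition \ref{prop:pre}}\label{app:pre}

We treat both parts together, with the following notation.
\begin{itemize}
\item In part (a), put $d=2$, $D(\Phi)=\det\Phi$, $\tau_i=\det\tA_i$ and $C=1$.
\item In part (b), put $d=1$, $D(\Phi)=\|\Phi\|$, $\tau_i=e^{-\delta}\rho(\tA_i)$ and $C=C_\delta$. Here $\delta>0$ is so small that \eqref{eq:T} still holds when its left side is multiplied by $e^\delta$.
\end{itemize}
In both cases, for every mode sequence $\omega=(i_1,\dots,i_n)$,
\begin{equation}
\prod_{t=1}^n\tau_{i_t}\le C^{\#\omega}D(\Phi_\omega).\label{eq:H2}
\end{equation}
Put $p=2+ds<4$.

\medskip
\noindent\textit{Step 1: adapted norms.}
We construct norms $|\cdot|_i$, a radius $R_0$ and a number $q_0<1/\kappa(s)$ such that
\begin{equation}
\pi_{ii}(x)\,|\tA_ix|_i^p\le q_0\,\tau_i^s\,|x|_i^p\qquad\text{for all }i\text{ and }\|x\|\ge R_0.\label{eq:H1}
\end{equation}
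For $i\ge2$, choose a Euclidean norm with $|\tA_ix|_i=\rho(\tA_i)|x|_i$.

For $i=1$, write $x=ye_\alpha+ze_\beta$. Since $Ge_\alpha$ has entries of both signs, there is $c_0>0$ with $|y|\le c_0(1+|z|)$ on $\mathcal C_1$. So $|y|\le2c_0|z|$ at all points of $\mathcal C_1$ with sufficiently large norm. Put $|x|_1=\max\{\gamma|y|/(2c_0),|z|\}$. Then $|\tA_1x|_1\le\alpha|x|_1$ everywhere, and $|\tA_1x|_1\le\beta|x|_1$ at those points of $\mathcal C_1$.

For large $\|x\|$, the ratio $\pi_{ii}(x)|\tA_ix|_i^p/(\tau_i^s|x|_i^p)$ thus has the following upper bounds.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $i=1$, $x\in\mathcal C_2$ & $i=1$, $x\in\mathcal C_1$ & $i\ge2$\\
\hline
part (a) & $a\gamma^{-s}$ & $b\gamma^s$ & $\bar\rho^{\,2}$\\
part (b) & $e^{\delta s}a$ & $e^{\delta s}b\gamma^s$ & $e^{\delta s}\bar\rho^{\,2}$\\
\hline
\end{tabular}
\end{center}
Choose $q_0<1/\kappa(s)$ strictly above the relevant row. This gives \eqref{eq:H1}. Choose also $L\ge1$ such that
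\[
L^{-1}\|x\|\le|x|_i\le L\|x\|,\qquad \|\tA_i^{\pm1}\|\le L,\qquad \tau_i\ge1/L .
\]
All the eigenvalues are simple, so eigenvalues and eigenvectors vary continuously. Hence the same $q_0$, $R_0$ and $L$ can be used throughout a neighbourhood $\mathcal O$ of $\Sigma_0$.

\medskip
\noindent\textit{Step 2: one mode path.}
Let $R\ge R_0$, and let $\mathcal E_k$ be the event that $\|x_t\|>R$ for $1\le t\le k$. For $\omega=(\theta_1,\dots,\theta_k)$, let $\E_\omega$ and $\Pr_\omega$ refer to the recursion \eqref{eq:loop} with the modes frozen at $\omega$, both in the matrices and in the offset law. By Assumption 1,
\begin{equation}
\E\big[\|x_k\|^2\mathbf 1_{\mathcal E_k}\big]=\sum_\omega\E_\omega\Big[\|x_k\|^2\mathbf 1_{\mathcal E_k}\prod_{t=0}^{k-1}\pi_{\theta_t\theta_{t+1}}(x_t)\Big].\label{eq:paths}
\end{equation}

Put $\zeta_t=1+L^3(U+\|w_t\|)/R$. Suppose that $\|x_t\|>R$ and $\theta_t=i$. Then $|\tA_ix_t|_i\ge R/L^2$, so $|x_{t+1}|_i\le\zeta_t|\tA_ix_t|_i$. For any $j$ it follows that $|x_{t+1}|_j\le L^5\zeta_t|x_t|_i$. Using \eqref{eq:H1} when $j=i$, we obtain
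\[
\pi_{ij}(x_t)|x_{t+1}|_j^p\le\tau_i^s\zeta_t^p|x_t|_i^p\times
\begin{cases}q_0,&j=i,\\ L^{21}\max\{\lambda_{ij},\mu_{ij}\},&j\ne i.\end{cases}
\]
Define the matrix $\mathsf M$ by $\mathsf M_{ii}=q_0$ and $\mathsf M_{ij}=CL^{21}\max\{\lambda_{ij},\mu_{ij}\}$ for $j\ne i$. Put
\[
\Phi=\tA_{\theta_{k-1}}\cdots\tA_{\theta_1},\qquad Y=\frac{D(\Phi)}{\|x_k\|^d},\qquad Z=\|x_1\|^p\prod_{t=1}^{k-1}\zeta_t^p .
\]
Multiply the one-step bounds for $1\le t<k$, write $\|x_k\|^2=\|x_k\|^p\|x_k\|^{-ds}$, and apply \eqref{eq:H2}. The number of runs is at most one plus the number of mode changes. So on $\mathcal E_k$,
\begin{equation}
\|x_k\|^2\prod_{t=0}^{k-1}\pi_{\theta_t\theta_{t+1}}(x_t)\le CL^8\,ZY^s\prod_{t=1}^{k-1}\mathsf M_{\theta_t\theta_{t+1}}.\label{eq:onepath}
\end{equation}

\medskip
\noindent\textit{Step 3: the effect of the noise.}
Put $\xi_t=v_t+w_t$. With the modes frozen, $x_k=\Phi\xi_0+x'$, where $x'$ depends only on $x_0$ and $\xi_1,\dots,\xi_{k-1}$. Let $\Pr_0$ be the law under which the $\xi_t$ are independent standard Gaussian vectors. Then
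\[
\Pr\nolimits_0\{\|x_k\|\le\varrho\}\le\varrho^d/D(\Phi)\qquad\text{for all }\varrho>0 .
\]
For $d=1$, this follows by projecting on a top left singular vector of $\Phi$. For $d=2$, it follows because the density of $x_k$ is at most $1/(2\pi\det\Phi)$. Thus $\Pr_0\{Y\ge y\}\le1/y$.

Under $\Pr_\omega$, the offset $v_t$ is a function of $\xi_0,\dots,\xi_{t-1}$. The law of $(\xi_t)_{t<k}$ therefore has the density
\[
\Xi=\exp\sum_{t<k}\big(v_t^T\xi_t-\tfrac12\|v_t\|^2\big)
\]
with respect to $\Pr_0$. Successive conditioning gives $\E_0\Xi^g\le\exp\big(g(g-1)U^2k/2\big)$ for $g\ge1$. Choose $s'\in(s,1)$ with $q_0\kappa(s')<1$. H\"older's inequality with $g=1/(1-s')$ gives
\[
\Pr\nolimits_\omega\{Y\ge y\}\le\kappa(s')^k\,y^{-s'}.
\]
Fix $h>1$ with $sh<s'$, and let $h'$ be its conjugate exponent. Integrating the tail bound yields $\E_\omega Y^{sh}\le\kappa(s')^ks'/(s'-sh)$.

Next, $\|x_1\|\le L\|x_0\|+U+\|w_0\|$, and the $w_t$ are independent. Put $\chi=(\E\zeta_1^{ph'})^{1/h'}$, which tends to $1$ as $R\to\infty$. A second use of H\"older's inequality gives
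\begin{equation}
\E_\omega[ZY^s]\le c_3(1+\|x_0\|)^p\big(\chi\kappa(s')\big)^k,\label{eq:ZY}
\end{equation}
where $c_3$ does not depend on $k$, $\omega$, $x_0$ or the offset law. Fix $q_1\in(q_0,1)$ and $R\ge R_0$ such that $q:=q_1\chi\kappa(s')<1$.

\medskip
\noindent\textit{Step 4: summation.}
Put $c=(q_1-q_0)^2/(NL^{21})^2$ and $\varepsilon_0=c/C^2$, and assume that $\varepsilon\le\varepsilon_0$. The off-diagonal entries of $\mathsf M$ are at most $CL^{21}$ in column $N$, and at most $CL^{21}\varepsilon_0$ elsewhere. So the vector $\mathsf e=(1,\dots,1,\sqrt{\varepsilon_0})^T$ satisfies
\[
\mathsf M\mathsf e\le\big(q_0+NCL^{21}\sqrt{\varepsilon_0}\big)\mathsf e=q_1\mathsf e .
\]
Hence the entries of $\mathsf M^{k-1}$ sum to at most $N\varepsilon_0^{-1/2}q_1^{k-1}$. Combining \eqref{eq:paths}--\eqref{eq:ZY}, we get
\begin{equation}
\E\big[\|x_k\|^2\mathbf 1_{\mathcal E_k}\big]\le c_4(1+\|x_0\|)^pq^k,\qquad k\ge1,\label{eq:exc}
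\end{equation}
with the same $c_4$ for all initial pairs and all $U$-bounded offset laws.

Outside $\mathcal E_k$, let $t\in\{1,\dots,k\}$ be the last time at which $\|x_t\|\le R$. For each fixed $t$, the process after time $t$, given $\mathcal F_t$, is again of the form \eqref{eq:loop} with a $U$-bounded offset law. So \eqref{eq:exc} applies to it, and
\[
\E\|x_k\|^2\le c_4(1+\|x_0\|)^pq^k+R^2+c_4(1+R)^p\sum_{t=1}^{k-1}q^{k-t}.
\]
Since $p<4$, this proves \eqref{eq:est}.\hfill$\square$

\section{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}

The eigenvalue $\Lambda$ is simple, so $\Lambda$ and the vectors $z_t$ can be continued continuously in $\Sigma$. The function $\underline\pi_{ij}(z)$ is lower semicontinuous in $(\Sigma,z)$. Hence having an unstable cycle is an open condition.

Let $\Pi$ be the product in \eqref{eq:cycle}, and let $U$ bound the offsets in the modes of the cycle. Choose $\vartheta<1$ with $\vartheta^3\Lambda^2\Pi>1$ and $\vartheta\Lambda>\max\{1,|\Lambda'|\}$. Choose $W$ with $\Pr\{\|w_0\|\le W\}^\ell\ge\vartheta$. Let $z'$ be an eigenvector for $\Lambda'$, write $x=y(x)z_0+y'(x)z'$, and put
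\[
\mathcal K=\{x:\ y(x)\ge R,\ |y'(x)|\le\eta\,y(x)\}.
\]

Suppose that $x_k\in\mathcal K$ and $\theta_k=i_0$. As long as the modes follow the cycle and the noise terms have norm at most $W$, we have
\[
\big\|x_{k+t}/y(x_k)-z_t\big\|\le c\big(\eta+(U+W)/R\big),\qquad 0\le t<\ell,
\]
where $c$ depends only on the cycle. Fix $\eta$ small and then $R$ large. Then $x_{k+t}\in\mathcal C_1$ if $Gz_t<0$, and $x_{k+t}\in\mathcal C_2$ if $Gz_t$ has a positive entry. So $\pi_{i_ti_{t+1}}(x_{k+t})\ge\underline\pi_{i_ti_{t+1}}(z_t)$ in every case. The whole cycle is therefore followed, with noise bounded by $W$, with conditional probability at least $\vartheta\Pi$.

On that event, $x_{k+\ell}$ differs from $\Lambda y(x_k)z_0+\Lambda'y'(x_k)z'$ by at most $c(U+W)$. Since $\vartheta\Lambda>\max\{1,|\Lambda'|\}$, for large $R$ this gives $y(x_{k+\ell})\ge\vartheta\Lambda y(x_k)$ and $x_{k+\ell}\in\mathcal K$. Hence the numbers
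\[
V_k=\E\big[y(x_k)^2\,\mathbf 1\{x_k\in\mathcal K,\ \theta_k=i_0\}\big]
\]
satisfy $V_{k+\ell}\ge\vartheta^3\Lambda^2\Pi\,V_k$. By Assumption 1, $V_k>0$ for every $k\ge1$. So $V_k$ grows exponentially, and hence so does $\E\|x_k\|^2$.\hfill$\square$

\section{Proof of Proposition \ref{prop:div}}\label{app:div}

We use coordinates $(y,z)$ in the basis $(e_\alpha,e_\beta)$, in which $\tA_1=\mathrm{diag}\{\alpha,\beta\}$.

\medskip
\noindent\textit{Part (a).}
If $a>1$, the single mode $1$ with $z_0=e_\alpha$ is an unstable cycle, and Lemma \ref{lem:cycle} applies.

Now let $b\gamma>1$, which implies $\beta>1$. Write $(w_t',w_t'')$ for the coordinates of $w_t$. Choose $W$ so that $\vartheta=\Pr\{|w'_0|\le W,\ |w''_0|\le W\}$ satisfies $\vartheta b\gamma>1$, and put $W_1=W/(\beta-1)$.

Freeze the modes at $\theta_1=\dots=\theta_k=1$. Condition on noise terms with $|w_t'|,|w_t''|\le W$ for $1\le t<k$; this event has probability $\vartheta^{k-1}$. Put $y^*=-\sum_{t=1}^{k-1}\alpha^{-t}w_t'$, so that $|y^*|\le W_1$. Then
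\[
y_t=\alpha^{t-1}(y_1-y^*)-\sum_{l=t}^{k-1}\alpha^{t-1-l}w'_l,\qquad 1\le t\le k .
\]
Consider the event that $|y_1-y^*|\le\gamma^k$ and $z_1\in[R,R+1]$. The vector $x_1$ is independent of the later noise, and its density is bounded below on compact sets. So this event has conditional probability at least $c\gamma^k$, with $c>0$ independent of $k$. On it,
\[
|y_t|\le(1+W_1)\beta^{t-1},\qquad z_t\ge(R-W_1)\beta^{t-1},\qquad 1\le t\le k .
\]
Since $Ge_\beta<0$, a large $R$, independent of $k$, ensures that $x_1,\dots,x_k\in\mathcal C_1$. The contribution of this single mode path to $\E\|x_k\|^2$ is then at least $c'(\vartheta\lambda_{11}\beta^2\gamma)^k=c'(\vartheta b\gamma)^k$, with $c'>0$.

\medskip
\noindent\textit{Part (b).}
Assumption 2(a) is unchanged when $e_\alpha$ is replaced by $-e_\alpha$. So we may suppose that
\[
M=\begin{bmatrix}0&m_{12}\\ m_{21}&m_{22}\end{bmatrix},\qquad m_{21}>0 .
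\]
The forward orbit of a non-zero vector under a focus enters every open half-plane whose boundary contains the origin. Hence some positive power $M'$ of $\tA_2$ is such that $M'e_\beta$ has a positive first coordinate.

For integers $j,h\ge1$, consider the cycle with product $\Phi_j=M'\tA_1^{\,j}M\tA_1^{\,j+h}$. Direct multiplication gives
\[
(\alpha\beta)^{-j}\Phi_j=M'\begin{bmatrix}0&m_{12}\\ m_{21}&m_{22}\gamma^j\end{bmatrix}\tA_1^{\,h}
\ \xrightarrow[j\to\infty]{}\ 
\Psi_h:=M'\begin{bmatrix}0&m_{12}\\ m_{21}&0\end{bmatrix}\tA_1^{\,h}.
\]
As $h\to\infty$, $\alpha^{-h}\Psi_h$ tends to the matrix with columns $m_{21}M'e_\beta$ and $0$. That matrix has one zero eigenvalue and one positive eigenvalue, the latter with eigenvector $M'e_\beta$. Fix $h$ so large that $\Psi_h$ has a strictly dominant eigenvalue $\psi>0$ whose eigenvector has a non-zero first coordinate. For large $j$, $\Phi_j$ then has a strictly dominant eigenvalue $\Lambda_j=(\psi+o(1))(\alpha\beta)^j$, with an eigenvector $(1,\varsigma_j)$ such that $\varsigma_j$ is bounded.

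Follow this eigenvector around the cycle. After $t$ steps of the first run of mode $1$, it is a positive multiple of $(1,\varsigma_j\gamma^t)$. Since $Ge_\alpha$ has a positive entry, $\underline\pi_{11}=\mu_{11}$ there for all $t\ge t_0$, with $t_0$ independent of $j$. After $M$ and $t$ steps of the second run, it is a positive multiple of
\[
\big(m_{12}\varsigma_j\gamma^{j+h-t},\ m_{21}+m_{22}\varsigma_j\gamma^{j+h}\big).
\]
Since $Ge_\beta<0$, after enlarging $t_0$ we have $\underline\pi_{11}=\lambda_{11}$ there for all $t\le j-t_0$.

The number of remaining factors in \eqref{eq:cycle} is bounded independently of $j$, and each is at least the smallest entry of $\lambda$ and $\mu$. So the left side of \eqref{eq:cycle} is at least
\[
c\,(\alpha\beta)^{2j}(\lambda_{11}\mu_{11})^j=c\,(ab)^j,
\]
with $c>0$ independent of $j$. It exceeds $1$ for large $j$.\hfill$\square$

\end{document}
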